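# Randomly Shifted Quasi-Newton and Semistochastic Newton Methods: Superlinear Convergence at Tilt-Stable Minimizers under Semismoothness of Positive Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton updates and Hessian averaging obtain superlinear convergence from cheap second-order information. Both learn a single matrix, so their standard theory needs the gradient to be differentiable at the solution. We remove this requirement by changing the points at which the objective is queried.

Let $f$ have a Lipschitz gradient, and let $\bar x$ be a tilt-stable local minimizer at which $\nabla f$ has a directional derivative with remainder of order $1+\alpha$. This holds with $\alpha=1$ for strongly semismooth gradients and with some $\alpha>0$ for semialgebraic ones. Our method extrapolates gradients from randomly shifted points, with a shift exponent $p<\alpha/(1+\alpha)$, and uses an Armijo safeguard.

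Almost surely on the event that the iterates tend to $\bar x$, which always occurs for convex $f$, convergence is Q-superlinear in two cases. The first is the BFGS update, with five gradients per iteration and no Hessians. The second is the averaging of bounded unbiased Hessian samples, drawn one at a time on an arbitrarily sparse infinite schedule. For semialgebraic $f$, the contraction factor after $m$ samples is $O(\sqrt{\ln m/m})$, as in the smooth theory.

For strongly monotone Lipschitz equations with the same expansion, a Broyden variant has the global rate $(S/k)^{k/2}$, where $\mathbb ES$ is polynomial in the dimension and the condition number. Applications to the Lasso and to support vector machines need no strict complementarity.

## 1 Introduction

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n. \tag{1.1}$$

If $f$ has a Lipschitz Hessian that is positive definite at a minimizer $\bar x$, superlinear convergence does not require the Hessian to be computed. It can be learned from gradient differences by a quasi-Newton formula [3, 4, 5], with explicit rates of the form $(C/k)^{k/2}$ [9, 22]. It can also be learned by averaging noisy samples of fixed batch size [14].

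Many objectives in machine learning are only of class $C^{1,1}$. Examples are the squared hinge loss and the forward-backward envelope of the Lasso. Newton methods based on Clarke Jacobians [19] or coderivatives [11] remain superlinear under semismoothness and regularity assumptions, but they compute a generalized Hessian at every iterate. Cheaper methods face a basic obstacle. If $\nabla f$ has a kink at $\bar x$, the correct matrix depends on the direction of $x_k-\bar x$. Information collected at one iterate can therefore be wrong at the next, however close both are to $\bar x$.

Earlier work handles this obstacle in three ways.

- **Excluding the kink.** The superlinear quasi-Newton theorems of Ip and Kyparisis [8] and Qi [18] assume differentiability at the solution. Those for the forward-backward envelope [23] assume conditions that amount to strict complementarity for the Lasso.
- **Using its structure.** The methods of [12, 24] have access to the smooth pieces or to an explicit nonsmooth outer map.
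- **Refreshing the information.** Finite-difference methods [17] rebuild the whole matrix. The superlinear results for stochastic semismooth Newton methods in [7] require vanishing sampling errors.

Kazemdehbashi, Liu and Mordukhovich [10] follow the third way. They allow a surrogate generalized Hessian whose Hausdorff distance from the true one is $o(\|x_k-\bar x\|)$, and they ask for semistochastic and lazy variants that retain fast local convergence. Lazy updates for semismooth problems are also studied in [1].

This paper shows that a single matrix can be learned even at a kink. Write $F=\nabla f$. Near $\bar x$, this mapping is close to its directional derivative $G$, which is positively homogeneous. By Rademacher's theorem, $G$ is nearly linear on a thin cone around almost every direction $u$. If $t\gg\|x-\bar x\|$, then $x+tu$ and $x+2tu$ both lie in such a cone with vertex $\bar x$. Provided that $t$ is not too large,

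$$2F(x+tu)-F(x+2tu)\approx\nabla G(u)\,(x-\bar x), \tag{1.2}$$

*whatever the direction of $x-\bar x$*. We use the left side in place of the gradient and collect all second-order information in the same cone.

Rademacher's theorem gives no rate in (1.2), whereas the BFGS analysis needs square-summable errors. We therefore reveal the direction gradually through a Gaussian walk. The matrix to be learned becomes a martingale, and the errors relative to this martingale are square-summable for *every* Lipschitz $G$.

Our main results assume a directional expansion of order $1+\alpha$ at the solution (Definition 2.2) and a shift exponent $p<\alpha/(1+\alpha)$.

1. Convergence of the shifted BFGS method to a tilt-stable minimizer is almost surely Q-superlinear (Theorem 4.5). The method stores one matrix and uses no description of the nonsmoothness.
2. The same holds when bounded unbiased Hessian samples are averaged, with at most one sample per iteration and arbitrarily long pauses (Theorem 4.6). This gives semistochastic and lazy methods of the kind requested in [10].
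3. For strongly monotone Lipschitz equations, a shifted Broyden method has an explicit global superlinear rate that does not involve the number of pieces of $G$ (Theorem 4.7).

Several ingredients are classical. Formula (1.2) is a Richardson extrapolation. Differentiating a directional derivative is the idea behind lexicographic differentiation [15], and Gaussian smoothing is standard [16]. Lemma 4.2 is a Gaussian form of Dorronsoro's square function estimate [6], and the matrix potentials come from [3, 4]. To our knowledge, their use to make second-order information reusable at a kink is new.

Section 2 collects the tools, Section 3 describes the method, and Section 4 proves the convergence results. Section 5 gives applications and Section 6 concludes. The Gaussian estimates are proved in the Appendix.

## 2 Tools of Variational Analysis and Probability

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The Jacobian $\nabla F$ of a Lipschitz mapping exists almost everywhere. The *coderivative* of $F$ is

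$$D^*F(x)(w):=\{v\mid (v,-w)\in N_{\operatorname{gph}F}(x,F(x))\},$$

where $N$ denotes the limiting normal cone [21]. The *generalized Hessian* of $f$ is $D^*\nabla f$. Throughout, $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

**Definition 2.1.** A point $\bar x$ is a *tilt-stable local minimizer* of $f$ if, for some $\epsilon>0$, the mapping $v\mapsto\operatorname{argmin}_{\|x-\bar x\|\le\epsilon}\{f(x)-\langle v,x\rangle\}$ is single-valued and Lipschitz near $0$ and has value $\bar x$ at $0$.

By the uniform growth characterization [13, Theorem 3.2], $f$ is then $\mu$-strongly convex on a ball $U$ centered at $\bar x$, for some $\mu>0$. Hence, for $x\in U$,

$$\mu\|x-\bar x\|\le\|\nabla f(x)\|,\qquad \frac\mu2\|x-\bar x\|^2\le f(x)-f(\bar x)\le\frac1{2\mu}\|\nabla f(x)\|^2. \tag{2.1}$$

**Definition 2.2.** Let $F:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz with $F(\bar x)=0$. We call $F$ *directionally differentiable of order $\alpha\in(0,1]$* at $\bar x$ if $G(h):=\lim_{t\downarrow0}F(\bar x+th)/t$ exists for every $h$ and, for some $M\ge0$,

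$$\|F(\bar x+h)-G(h)\|\le M\|h\|^{1+\alpha}\quad\text{for all }h\in\mathbb R^n. \tag{2.2}$$

The mapping $G$ is positively homogeneous and $L$-Lipschitz. The left side of (2.2) is thus at most $2L\|h\|$, so the condition only needs to be checked for small $h$.

If $F=\nabla f$ and $\bar x$ is tilt-stable, then $G$ is $\mu$-strongly monotone on $\mathbb R^n$ and is a locally uniform limit of gradients. In that case

$$\nabla G\text{ is symmetric and }\mu I\preceq\nabla G\preceq LI\quad\text{almost everywhere}. \tag{2.3}$$

The next proposition is standard; compare [2, 19].

**Proposition 2.3.** *Let $F$ be Lipschitz with $F(\bar x)=0$. Then (2.2) holds in each of the following cases.*

*(i) $F$ is semismooth of order $\alpha$ at $\bar x$. That is, it is directionally differentiable there, and $F(\bar x+h)-Vh=O(\|h\|^{1+\alpha})$ uniformly over $V$ in the Clarke Jacobian $\partial F(\bar x+h)$.*

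*(ii) $F$ is semialgebraic, with some $\alpha>0$.*

*(iii) $F$ is piecewise affine, with $\alpha=1$.*

*In cases (ii) and (iii), $G$ is $C^2$ on an open set of full measure.*

*Proof.* For (i), let $\|w\|=1$ and $\phi(t):=F(\bar x+tw)$. For almost every $t$ we have $\phi'(t)\in\partial F(\bar x+tw)w$. Thus $(\phi(t)/t)'=O(t^{\alpha-1})$ uniformly in $w$, and integration gives (2.2).

For (ii), bounded semialgebraic functions of one variable have one-sided limits, so $G$ exists and is semialgebraic. The function $t\mapsto\max_{\|w\|=1}\|F(\bar x+tw)/t-G(w)\|$ is semialgebraic and, by Lipschitz continuity, tends to zero as $t\downarrow0$. It is therefore $O(t^\alpha)$ for some $\alpha>0$.

In case (iii), $F(\bar x+h)=G(h)$ for small $h$. Finally, every semialgebraic mapping is $C^2$ outside a closed null set. ∎

**Lemma 2.4 (Robbins–Siegmund [20]).** *Let $X_k,\eta_k,\varepsilon_k,\phi_k$ be nonnegative random variables adapted to a filtration $(\mathcal G_k)$, with*

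$$\mathbb E[X_{k+1}\mid\mathcal G_k]\le(1+\eta_k)X_k+\varepsilon_k-\phi_k.$$

*Almost surely on $\{\sum\eta_k<\infty,\ \sum\varepsilon_k<\infty\}$, the sequence $X_k$ has a finite limit and $\sum\phi_k<\infty$. In particular, if $Y_k\ge0$ is $\mathcal G_{k+1}$-measurable, then $\sum Y_k<\infty$ almost surely on $\{\sum\mathbb E[Y_k\mid\mathcal G_k]<\infty\}$.*

We also use Gaussian integration by parts, Bessel's inequality and the Gaussian Poincaré inequality. For a Lipschitz mapping $P:\mathbb R^n\to\mathbb R^n$ and $\zeta\sim N(0,I)$, they read

$$\mathbb E[P(\zeta)\zeta^T]=\mathbb E\nabla P(\zeta),\qquad \|\mathbb E[P(\zeta)\zeta^T]\|_{\rm F}^2\le\mathbb E\|P(\zeta)\|^2, \tag{2.4}$$

$$\mathbb E\|P(\zeta)-\mathbb EP(\zeta)\|^2\le\mathbb E\|\nabla P(\zeta)\|_{\rm F}^2. \tag{2.5}$$

## 3 Randomly Shifted Newton Method

### 3.1 Random shifts

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$. Define

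$$\sigma_j:=2^{-j},\qquad c_0:=0,\qquad c_{j+1}:=c_j+\tfrac{\sqrt3}{2}\sigma_j\xi_j.$$

The walk converges almost surely to a vector $c_\infty$. Given $c_0,\dots,c_j$, this vector has law $N(c_j,\sigma_j^2I)$. We call $j$ the *level*. At level $j$, the method draws shift directions from the slightly narrower law $N(c_j,\chi^2\sigma_j^2I)$, where $\chi:=\sqrt{n/(n+1)}$.

### 3.2 Algorithm description

**Algorithm 1 (Randomly shifted Newton method).**

*Input:* $x_0\in\mathbb R^n$, a symmetric positive definite matrix $B_0$, an exponent $p\in(0,1)$ and a scale $\nu>0$. Put $F:=\nabla f$ and $j_{-1}:=0$. For $k=0,1,\dots$:

1. Stop if $F(x_k)=0$. Otherwise set $r_k:=\|F(x_k)\|/\nu$, and let $j_k$ be the least integer $j\ge j_{k-1}$ with $\sigma_j\le r_k^p$. Extend the walk up to $c_{j_k}$ and set $t_k:=\sqrt{n+1}\,r_k/\sigma_{j_k}$.
2. Draw a fresh $\zeta_k\sim N(0,I)$, set $u_k:=c_{j_k}+\chi\sigma_{j_k}\zeta_k$, and compute
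$$\widetilde F_k:=2F(x_k+t_ku_k)-F(x_k+2t_ku_k).$$
3. Set $d_k:=-B_k^{-1}\widetilde F_k$ if $B_k$ is nonsingular, and $d_k:=0$ otherwise. By a fixed measurable rule, choose a unit vector $w_k$ with $d_k=\|d_k\|w_k$. If $B_k$ is singular, choose it in the kernel of $B_k$.
4. Let $\tau_k$ be the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $f(x_k-\tau F(x_k))\le f(x_k)-\frac\tau2\|F(x_k)\|^2$. Let $x_{k+1}$ be whichever of $x_k+d_k$ and $x_k-\tau_kF(x_k)$ has the smaller value of $f$, taking the first in a tie.
5. Draw a fresh $\zeta_k'\sim N(0,I)$, and set $u_k':=c_{j_k}+\chi\sigma_{j_k}\zeta_k'$ and $z_k:=x_k+t_ku_k'$. Form $B_{k+1}$ by one of the strategies below.

### 3.3 Strategies for second-order information

**Secant strategies.** Put

$$s_k:=r_kw_k,\qquad y_k:=F(z_k+s_k)-F(z_k).$$

The BFGS update, which is skipped if $\langle y_k,s_k\rangle\le0$, is

$$B_{k+1}:=B_k-\frac{B_ks_ks_k^TB_k}{\langle s_k,B_ks_k\rangle}+\frac{y_ky_k^T}{\langle y_k,s_k\rangle}. \tag{3.1}$$

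It preserves positive definiteness, and each iteration uses five gradients. The Broyden update is

$$B_{k+1}:=B_k+\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2}. \tag{3.2}$$

**Semistochastic and lazy strategy.** Fix any infinite set $\mathcal K$ of iteration indices. The point $z_k$ has a conditional density, so $\nabla^2f(z_k)$ exists almost surely. For $k\in\mathcal K$, use fresh randomness to draw a matrix $\widehat H_k$ whose conditional mean, given $z_k$ and the past, is $\nabla^2f(z_k)$. We assume $\|\widehat H_k\|\le\Lambda$ for a constant $\Lambda$. With $m_k:=|\mathcal K\cap[0,k)|$, set

$$B_k:=\frac1{m_k}\sum_{i\in\mathcal K,\ i<k}\widehat H_i, \tag{3.3}$$

and keep $B_k=B_0$ while $m_k=0$. If $f$ is an average of finitely many functions with Lipschitz gradients, the Hessian of one uniformly chosen summand is an admissible sample.

## 4 Convergence Analysis

**Proposition 4.1 (Global convergence).** *If $f$ is bounded below, then Algorithm 1 either stops at a stationary point or satisfies $\nabla f(x_k)\to0$. If $f$ is convex and has a tilt-stable minimizer $\bar x$, then it stops at $\bar x$ or converges to $\bar x$.*

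*Proof.* The test in Step 4 holds for $\tau\le1/L$. Hence $\tau_k\ge\bar\tau:=\min\{1,1/(2L)\}$ and

$$f(x_{k+1})\le f(x_k)-\tfrac{\bar\tau}2\|\nabla f(x_k)\|^2. \tag{4.1}$$

Summation proves the first assertion. In the convex case, monotonicity of $\nabla f$ shows that, outside $U$, its norm is at least $\mu$ times the radius of $U$. So $x_k\in U$ eventually, and (2.1) applies. ∎

We next introduce the matrices that the method learns. Let $G$ be as in (2.2), and let $\mathbb E_\zeta$ denote integration over an independent $\zeta\sim N(0,I)$. Define

$$b_j:=\mathbb E_\zeta G(c_j+\sigma_j\zeta),\qquad A_j:=\mathbb E_\zeta\nabla G(c_j+\sigma_j\zeta),\qquad H:=\nabla G(c_\infty),$$

$$R_j(v):=G(c_j+v)-b_j-A_jv,\qquad \beta_j^2:=\sigma_j^{-2}\,\mathbb E_\zeta\|R_j(\sigma_j\zeta)\|^2.$$

Thus $\beta_j$ measures the nonlinearity of $G$ at level $j$. The following lemma is proved in the Appendix.

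**Lemma 4.2 (Square-summable nonlinearity).** *For every $L$-Lipschitz mapping $G:\mathbb R^n\to\mathbb R^n$, the following hold.*

*(i) $A_j\to H$ almost surely, and $\mathbb E\sum_j\beta_j^2\le\frac43nL^2$.*

*(ii) If $\|h\|\le a\sigma_j/\sqrt{n+1}$, then $\mathbb E_\zeta\|R_j(\chi\sigma_j\zeta+h)\|^2\le e^{(1+a^2)/2}\sigma_j^2\beta_j^2$.*

Let $\mathcal F_k$ be generated by everything drawn through Step 1 of iteration $k$, and $\mathcal G_k$ by everything drawn through the end of that iteration. Then $\mathcal F_k\subset\mathcal G_k\subset\mathcal F_{k+1}$. If the method stops, we freeze $x_k,B_k,j_k$ and set all later errors and convergence ratios to zero. Termination at $\bar x$ counts as superlinear convergence.

Each level is chosen before the corresponding increments of the walk are drawn. Given $\mathcal G_k$, the vectors $\xi_j$ with $j\ge j_k$ are therefore still independent standard Gaussians. Writing $\bar A_k:=A_{j_k}$, we obtain

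$$\bar A_k=\mathbb E[H\mid\mathcal G_k],\qquad \mathbb E\sum_k\|\bar A_{k+1}-\bar A_k\|_{\rm F}^2\le\mathbb E\|H\|_{\rm F}^2\le nL^2. \tag{4.2}$$

Put $e_k:=x_k-\bar x$ and define the errors

$$\delta_k:=\frac{\|\widetilde F_k-\bar A_ke_k\|}{r_k},\qquad \delta_k':=\frac{\|y_k-\bar A_ks_k\|}{r_k},$$

$$\delta_k'':=\|\mathbb E[\nabla F(z_k)\mid\mathcal F_k]-\bar A_k\|_{\rm F},\qquad\theta_k:=\|(B_k-\bar A_k)w_k\|.$$

The next result does not require $F$ to be a gradient. Part (ii) is a Dennis–Moré estimate [5].

**Proposition 4.3 (One-iteration estimates).** *Let $F$ satisfy Definition 2.2.*

*(i) For every $a>0$ there is a constant $C_a$, depending only on $a$, such that on the event $\{\|e_k\|\le ar_k\}$,*

$$\mathbb E[\delta_k^2+\delta_k'^2\mid\mathcal F_k]+\delta_k''^2\le C_a\big(n\beta_{j_k}^2+\rho_k^2\big),\qquad \rho_k:=M\big(n+\|c_{j_k}\|^2\big)\frac{t_k^{1+\alpha}}{r_k}. \tag{4.3}$$

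*(ii) If $G$ is $\mu$-strongly monotone and $\theta_k\le\mu/2$, then*

$$\|e_k+d_k\|\le\frac2\mu\big(\delta_kr_k+\theta_k\|e_k\|\big). \tag{4.4}$$

*Proof.* We drop the indices $k$ and $j_k$. Put $D(h):=F(\bar x+h)-G(h)$, $v:=\chi\sigma\zeta$ and $v':=\chi\sigma\zeta'$. By homogeneity,

$$2G(e+tu)-G(e+2tu)=2t\big[G(u+e/t)-G(u+e/(2t))\big].$$

Substituting $G(c+\cdot)=b+A(\cdot)+R(\cdot)$ here, and treating $y$ and $F(z)$ in the same way, gives

$$\widetilde F-Ae=2t\big[R(v+e/t)-R(v+e/(2t))\big]+2D(e+tu)-D(e+2tu),$$

$$y-As=t\big[R(v'+(e+s)/t)-R(v'+e/t)\big]+D(e+s+tu')-D(e+tu'),$$

$$F(z)=tb+Ae+tAv'+tR(v'+e/t)+D(e+tu').$$

The vectors added to $v$ or $v'$ inside $R$ have norm at most $(a+1)r/t=(a+1)\sigma/\sqrt{n+1}$. Each is determined before the Gaussian vector to which it is added is drawn. By Lemma 4.2(ii), every term $tR(\cdot)$ therefore has conditional second moment at most

$$C_at^2\sigma^2\beta^2=C_a(n+1)r^2\beta^2.$$

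Since $r\le t$, every argument of $D$ has norm at most $t(a+1+2\|u\|+\|u'\|)$. By (2.2), $\alpha\le1$ and $\mathbb E\|\zeta\|^4\le3n^2$, every term $D(\cdot)$ has conditional second moment at most $C_ar^2\rho^2$. This proves the bounds for $\delta$ and $\delta'$.

For $\delta''$, note that $t\chi\sigma=\sqrt n\,r$. The third identity above and integration by parts yield

$$\mathbb E[\nabla F(z)\mid\mathcal F_k]-A=\frac1{\sqrt n\,r}\,\mathbb E\Big[\big(tR(v'+e/t)+D(e+tu')\big)\zeta'^T\,\Big|\,\mathcal F_k\Big].$$

Bessel's inequality in (2.4) completes the proof of (i).

For (ii), strong monotonicity gives $\|Ah\|\ge\mu\|h\|$ for all $h$. If $B$ were singular, the choice of $w$ would force $\theta\ge\mu$. Hence $Bd=-\widetilde F$ and

$$A(e+d)=(Ae-\widetilde F)+(A-B)d.$$

It follows that $\mu\|e+d\|\le\delta r+\theta(\|e+d\|+\|e\|)$, which implies (4.4). ∎

For problem (1.1) we work under the following assumption.

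**(A)** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, the point $\bar x$ is a tilt-stable local minimizer, $\nabla f$ is directionally differentiable of order $\alpha$ at $\bar x$, and $0<p<\alpha/(1+\alpha)$.

The restriction on $p$ says that

$$\lambda:=(1-p)(1+\alpha)-1>0.$$

Let $\mathcal E$ be the event that Algorithm 1 does not stop and $x_k\to\bar x$. Put $q_k:=\|e_{k+1}\|/\|e_k\|$. In pathwise estimates on $\mathcal E$, constants may depend on the sample path.

**Proposition 4.4 (Summability of the errors).** *Assume (A). For any of the matrix strategies, the following hold almost surely on $\mathcal E$.*

*(i) The sequences $r_k$, $\sigma_{j_k}$ and $\rho_k$ decay at least geometrically.*

*(ii) $\sum_k(\delta_k^2+\delta_k'^2+\delta_k''^2)<\infty$.*

*(iii) If $\theta_k\to0$, then $q_k=O(\delta_k+\theta_k)$.*

*Proof.* For large $k$ we have $x_k\in U$. By (4.1) and (2.1), the gap $f(x_k)-f(\bar x)$ then contracts by the factor $1-\bar\tau\mu$ in every iteration. Using (2.1) again, together with $\|\nabla f(x)\|\le L\|x-\bar x\|$, we get

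$$r_{k+m}\le\frac L\mu(1-\bar\tau\mu)^{m/2}r_k\quad\text{for all large }k\text{ and all }m\ge0. \tag{4.5}$$

Step 1 gives $r_k^{-p}\le2^{j_k}\le\max\{1,2\max_{i\le k}r_i^{-p}\}$. By (4.5) and $r_k\to0$, it follows that

$$r_k^{-p}\le2^{j_k}\le2(L/\mu)^pr_k^{-p}\quad\text{for all large }k. \tag{4.6}$$

Thus $t_k=O(r_k^{1-p})$. The walk is bounded, so $\rho_k=O(r_k^\lambda)$. This proves (i).

By (4.5) and (4.6), there is an integer $N$ with $j_{k+N}>j_k$ for all large $k$. Each sufficiently high level is therefore used at most $N$ times, and Lemma 4.2(i) gives $\sum_k\beta_{j_k}^2<\infty$. On $\{x_k\in U\}$, estimate (4.3) holds with $a=\nu/\mu$. This bounds $\sum\delta_k''^2$. The rest of (ii) follows by applying the last assertion of Lemma 2.4 to $(\delta_k^2+\delta_k'^2)\mathbf 1_{\{x_k\in U\}}$ and the filtration $(\mathcal F_k)$.

For (iii), Step 4 gives, for large $k$,

$$\tfrac\mu2\|e_{k+1}\|^2\le f(x_k+d_k)-f(\bar x)\le\tfrac L2\|e_k+d_k\|^2.$$

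Now use (4.4) and $r_k\le L\|e_k\|/\nu$. ∎

**Theorem 4.5 (Superlinear convergence with BFGS updates).** *Assume (A), and run Algorithm 1 with the update (3.1). Almost surely on $\mathcal E$,*

$$S:=\sum_{k\ge0}\frac{\|x_{k+1}-\bar x\|^2}{\|x_k-\bar x\|^2}<\infty.$$

*In particular, convergence is Q-superlinear, and $\|x_k-\bar x\|\le(S/k)^{k/2}\|x_0-\bar x\|$ for all $k\ge1$. If $f$ is convex, the method converges Q-superlinearly to $\bar x$ with probability one, for every $x_0$ and every symmetric positive definite $B_0$.*

*Proof.* For symmetric positive definite matrices $A,B$, consider the Byrd–Nocedal potential

$$\psi(B,A):=\operatorname{tr}(A^{-1}B)-\ln\det(A^{-1}B)-n\ge0.$$

By (2.3), $\mu I\preceq\bar A_k\preceq LI$ on every sample path. The proof consists of three claims.

**Claim 1.** *There are nonnegative $\mathcal G_k$-measurable variables $\phi_k,\varepsilon_k$ with*

$$\psi(B_{k+1},\bar A_k)=\psi(B_k,\bar A_k)-\phi_k+\varepsilon_k. \tag{4.7}$$

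*Almost surely on $\mathcal E$, we have $\sum\varepsilon_k<\infty$, and $\sum\phi_k<\infty$ implies $\sum\theta_k^2<\infty$.*

If no update is made, take $\phi_k=\varepsilon_k=0$. Otherwise write $A=\bar A_k$ and put

$$\hat s:=\frac{A^{1/2}s_k}{\|A^{1/2}s_k\|},\qquad \hat y:=\frac{A^{-1/2}y_k}{\|A^{1/2}s_k\|},\qquad \hat b:=\frac{A^{-1/2}B_ks_k}{\|A^{1/2}s_k\|}.$$

For a vector $v$ with $a:=\langle v,\hat s\rangle>0$, define

$$\Phi(v):=\frac{\|v\|^2}a-1-\ln a=(a-1-\ln a)+\frac{\|v-a\hat s\|^2}a\ge0.$$

The update (3.1) changes $\operatorname{tr}(A^{-1}B)$ by $\|\hat y\|^2/\langle\hat y,\hat s\rangle-\|\hat b\|^2/\langle\hat b,\hat s\rangle$. It multiplies $\det B$ by $\langle\hat y,\hat s\rangle/\langle\hat b,\hat s\rangle$. Hence (4.7) holds with $\phi_k:=\Phi(\hat b)$ and $\varepsilon_k:=\Phi(\hat y)$.

The inequalities $\frac{(a-1)^2}{2\max\{1,a\}}\le a-1-\ln a\le\frac{(a-1)^2}a$ give

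$$\frac{\|v-\hat s\|^2}{2\max\{1,a\}}\le\Phi(v)\le\frac{\|v-\hat s\|^2}a.$$

Moreover, $\|\hat y-\hat s\|\le\delta_k'/\mu$ and $\|\hat b-\hat s\|\ge\theta_k/L$.

By Proposition 4.4(ii), eventually $\delta_k'\le\mu/2$. Then $\langle\hat y,\hat s\rangle\ge1/2$, the update is not skipped, and $\varepsilon_k\le2\delta_k'^2/\mu^2$. Thus $\sum\varepsilon_k<\infty$. If also $\sum\phi_k<\infty$, then $\langle\hat b,\hat s\rangle\to1$, so $\theta_k^2\le4L^2\phi_k$ for large $k$.

**Claim 2.** *With $\eta_k:=2\mu^{-2}\,\mathbb E[\|\bar A_{k+1}-\bar A_k\|_{\rm F}^2\mid\mathcal G_k]$, we have*

$$\mathbb E[\psi(B_{k+1},\bar A_{k+1})\mid\mathcal G_k]\le(1+\eta_k)\,\psi(B_{k+1},\bar A_k)+n\eta_k.$$

Write $A=\bar A_k$, $B=B_{k+1}$ and $\Delta=\bar A_{k+1}-\bar A_k$. The matrices $A$ and $B$ are $\mathcal G_k$-measurable, and $\mathbb E[\Delta\mid\mathcal G_k]=0$ by (4.2). Consider the identity

$$(A+\Delta)^{-1}=A^{-1}-A^{-1}\Delta A^{-1}+A^{-1}\Delta(A+\Delta)^{-1}\Delta A^{-1}.$$

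The middle term has conditional mean zero, and the last term is at most $\mu^{-2}\|\Delta\|^2A^{-1}$ in the semidefinite order. By concavity, $\mathbb E[\ln\det(A+\Delta)\mid\mathcal G_k]\le\ln\det A$. Therefore

$$\mathbb E[\psi(B,A+\Delta)\mid\mathcal G_k]\le\psi(B,A)+\tfrac12\eta_k\operatorname{tr}(A^{-1}B).$$

Applying $2\ln x\le x$ to the eigenvalues of $A^{-1}B$ gives $\operatorname{tr}(A^{-1}B)\le2\psi(B,A)+2n$. This proves the claim.

**Claim 3.** *$\sum q_k^2<\infty$ almost surely on $\mathcal E$.*

For $X_k:=\psi(B_k,\bar A_k)$, Claims 1 and 2 give

$$\mathbb E[X_{k+1}\mid\mathcal G_k]\le(1+\eta_k)X_k+\big[(1+\eta_k)\varepsilon_k+n\eta_k\big]-\phi_k.$$

By (4.2), $\sum\eta_k<\infty$ almost surely. Lemma 2.4 then yields $\sum\phi_k<\infty$ almost surely on $\mathcal E$, and so $\sum\theta_k^2<\infty$. Parts (ii) and (iii) of Proposition 4.4 prove the claim.

The arithmetic-geometric mean inequality gives $\prod_{i<k}q_i^2\le(S/k)^k$. The assertion for convex $f$ follows from Proposition 4.1. ∎

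Claim 2 is where the martingale property is needed. The increments of $\bar A_k$ are only known to be square-summable, which would not suffice for a deterministic perturbation bound.

**Theorem 4.6 (Semistochastic and lazy superlinear convergence).** *Assume (A), and run Algorithm 1 with the strategy (3.3), using bounded unbiased samples on any fixed infinite schedule $\mathcal K$. The following hold almost surely on $\mathcal E$.*

*(i) $B_k\to H$, where $Hw\in D^*\nabla f(\bar x)(w)$ for all $w$, and $x_k\to\bar x$ Q-superlinearly.*

*(ii) If $G$ is $C^2$ on an open set of full measure, in particular if $f$ is semialgebraic, then*

$$\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}=O\left(\sqrt{\frac{\ln m_k}{m_k}}\right).$$

*Proof.* For $i\in\mathcal K$, the matrices $\widehat H_i-\mathbb E[\nabla^2f(z_i)\mid\mathcal F_i]$, set to zero after termination, are bounded martingale differences. By the entrywise Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the mean of the first $m$ of them is $O(\sqrt{\ln m/m})$ almost surely. Hence

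$$\|B_k-H\|\le O\left(\sqrt{\frac{\ln m_k}{m_k}}\right)+\frac1{m_k}\sum_{i\in\mathcal K,\ i<k}\big(\delta_i''+\|\bar A_i-H\|\big). \tag{4.8}$$

Proposition 4.4 gives $\delta_i''\to0$ and $j_i\to\infty$, so $\bar A_i\to H$ by Lemma 4.2. Thus $B_k\to H$ and

$$\theta_k\le\|B_k-H\|+\|H-\bar A_k\|\to0.$$

Proposition 4.4 now gives $q_k\to0$.

The graph of $G$ is the tangent cone to $\operatorname{gph}\nabla f$ at $(\bar x,0)$. Every limiting normal to a tangent cone of a closed set is a limiting normal to the set at the reference point [21, Proposition 6.27(a)]. Since $H$ is symmetric, we get $Hw\in D^*G(c_\infty)(w)\subset D^*\nabla f(\bar x)(w)$. This proves (i).

In case (ii), $G$ is almost surely $C^2$ near $c_\infty$. As $\nabla G$ is bounded, there is a random constant $C$ with $\|\nabla G(v)-H\|_{\rm F}\le C\|v-c_\infty\|$ for almost every $v\in\mathbb R^n$. The Borel–Cantelli lemma gives $\|c_j-c_\infty\|=O((1+j)\sigma_j)$. The definition of $A_j$ and (2.5) then imply

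$$\|A_j-H\|+\beta_j=O((1+j)\sigma_j).$$

By Proposition 4.4(i), both $\|\bar A_k-H\|$ and the right side of (4.3) decay geometrically in $k$. The second term in (4.8) is therefore $O(1/m_k)$. Applying Lemma 2.4 to $k\delta_k^2\mathbf 1_{\{x_k\in U\}}$ gives $\delta_k=o(k^{-1/2})$. Since $m_k\le k$, Proposition 4.4(iii) completes the proof. ∎

The construction also applies to equations $F(x)=0$ without a potential. Suppose that $F$ is $L$-Lipschitz and $\mu$-strongly monotone on $\mathbb R^n$. Replace Step 4 by the following rule.

4′. Let $x_{k+1}$ be whichever of $x_k+d_k$ and $x_k-\mu L^{-2}F(x_k)$ has the smaller value of $\|F\|$.

**Theorem 4.7 (Explicit global rate).** *Let $F$ be $L$-Lipschitz and $\mu$-strongly monotone, let (2.2) hold at its zero $\bar x$, and let $0<p<\alpha/(1+\alpha)$. Put $\kappa:=L/\mu$. Run Algorithm 1 with Step 4′, the Broyden update (3.2), $\nu=\mu$ and $B_0=LI$. Then*

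$$\mathbb E\sum_{k\ge0}\frac{\|F(x_{k+1})\|^2}{\|F(x_k)\|^2}\le\bar S:=C\kappa^6\left(n^2+\ln\Big(1+\frac{\|F(x_0)\|}\mu+\frac ML\Big)\right),$$

*where $C$ depends only on $p$ and $\alpha$. For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*

$$\|F(x_k)\|\le\Big(\frac{\bar S}{\epsilon k}\Big)^{k/2}\|F(x_0)\|\quad\text{for all }k\ge1.$$

*Proof.* Here $C$ denotes constants depending only on $p$ and $\alpha$. The mapping $T:=I-\mu L^{-2}F$ is a contraction with factor $\omega:=e^{-1/(2\kappa^2)}$. Since $F$ is a multiple of $I-T$, we have $\|F(Tx)\|\le\omega\|F(x)\|$. Thus $r_{k+1}\le\omega r_k$, and strong monotonicity gives $\|e_k\|\le r_k$.

Put $\hat q_k:=r_{k+1}/r_k$. Then

$$\hat q_k\le\min\Big\{1,\frac{2\kappa}\mu(\delta_k+\theta_k)\Big\}. \tag{4.9}$$

If $\theta_k\le\mu/2$, this follows from $r_{k+1}\le\kappa\|e_k+d_k\|$ and (4.4). Otherwise the minimum equals one.

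Let $k_0$ be the least nonnegative integer with $r_0\omega^{k_0}<1$ and $Mn^2(r_0\omega^{k_0})^\lambda\le L$. Then

$$k_0\le C\kappa^2\ln(2n+r_0+M/L).$$

For $k\ge k_0$, monotonicity of $r_k$ gives $\sigma_{j_k}\le r_k^p<2\sigma_{j_k}$. From iteration $k_0$ on, each level is therefore used at most $C\kappa^2$ times, and

$$\rho_k\le CMn\big(n+\sup_j\|c_j\|^2\big)(r_0\omega^k)^\lambda.$$

Minkowski's inequality gives $\mathbb E\sup_j\|c_j\|^4\le Cn^2$. Hence $\mathbb E\sum_{k\ge k_0}\rho_k^2\le C\kappa^2L^2$. By (4.3) with $a=1$ and Lemma 4.2(i),

$$\mathbb E\sum_{k\ge k_0}(\delta_k^2+\delta_k'^2)\le Cn^2\kappa^2L^2. \tag{4.10}$$

For $k<k_0$ we use the trivial bound $\delta_k'\le2L$.

The Broyden update can be written as

$$B_{k+1}-\bar A_k=(B_k-\bar A_k)(I-w_kw_k^T)+r_k^{-1}(y_k-\bar A_ks_k)w_k^T.$$

The two terms are orthogonal in the Frobenius inner product, so

$$\|B_{k+1}-\bar A_k\|_{\rm F}^2=\|B_k-\bar A_k\|_{\rm F}^2-\theta_k^2+\delta_k'^2.$$

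The matrix $B_{k+1}$ is bounded and $\mathcal G_k$-measurable. Hence (4.2) gives

$$\mathbb E\|B_{k+1}-\bar A_{k+1}\|_{\rm F}^2=\mathbb E\|B_{k+1}-\bar A_k\|_{\rm F}^2+\mathbb E\|\bar A_{k+1}-\bar A_k\|_{\rm F}^2.$$

Summing over $k$ and using $\|B_0-\bar A_0\|_{\rm F}^2\le4nL^2$, we obtain

$$\mathbb E\sum_k\theta_k^2\le5nL^2+4k_0L^2+Cn^2\kappa^2L^2.$$

Together with (4.9) and (4.10), this yields $\mathbb E\sum_k\hat q_k^2\le C\kappa^4(k_0+n^2\kappa^2)\le\bar S$. The last assertion follows from Markov's inequality and the arithmetic-geometric mean inequality. ∎

We close this section with a comparison. In the inexact framework of [10], the surrogate must approach the generalized Hessian at $x_k$. Here $B_k$ need not be close to it, because the right side of the Newton system is changed to fit the matrix being learned. Theorems 4.5 and 4.7 have the same dependence on $k$ as the smooth rates of [9, 22], although not the same constants. With one sample per iteration, Theorem 4.6(ii) has the order of the smooth averaging rate in [14].

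## 5 Application to Convex Composite Optimization Problems

Consider $\varphi:=\ell+g$, where $\ell$ is smooth and convex and $g$ is proper, lower semicontinuous and convex. For $\gamma>0$, put

$$T_\gamma(x):=\operatorname{Prox}_{\gamma g}(x-\gamma\nabla\ell(x)).$$

### 5.1 Lasso and other problems with a quadratic smooth part

Let $\ell$ be quadratic with Hessian $Q\succeq0$, and let $\gamma\|Q\|<1$. The forward-backward envelope is

$$\varphi_\gamma(x):=\min_y\Big\{\ell(x)+\langle\nabla\ell(x),y-x\rangle+g(y)+\frac1{2\gamma}\|y-x\|^2\Big\}.$$

It is convex and has the Lipschitz gradient $\gamma^{-1}(I-\gamma Q)(x-T_\gamma(x))$. It also has the same minimizers and the same tilt-stable minimizers as $\varphi$; see [11, 23] and [10, Section 5].

**Corollary 5.1.** *In this setting, let $g$ be semialgebraic and let $\bar x$ be a tilt-stable minimizer of $\varphi$. For every sufficiently small $p>0$, Algorithm 1 with BFGS updates, applied to $\varphi_\gamma$, converges Q-superlinearly to $\bar x$ with probability one from every starting point. If $g$ is polyhedral, every $p\in(0,1/2)$ is admissible.*

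*Proof.* The gradient $\nabla\varphi_\gamma$ is semialgebraic, and it is piecewise affine when $g$ is polyhedral. Apply Proposition 2.3 and Theorem 4.5. ∎

The polyhedral case covers the Lasso and the dual support vector machine. The general case covers the group Lasso and the nuclear norm.

Tilt stability does not exclude a kink at the solution. For $\varphi(x)=\frac12(x-1)^2+|x|$, the slopes of $\nabla\varphi_\gamma$ to the right and left of $\bar x=0$ are $1-\gamma$ and $(1-\gamma)/\gamma$.

### 5.2 Support vector machine

The squared hinge objective

$$f(x)=\frac12\|x\|^2+\frac CN\sum_{i=1}^N\max\{0,1-\langle a_i,x\rangle\}^2,\qquad C>0,$$

is strongly convex and has a piecewise affine gradient. Take $p<1/2$ and sample the Hessian from one data point per iteration. For every data set, Theorem 4.6 gives the contraction factor $O(\sqrt{\ln k/k})$ almost surely. Data points lying exactly on the optimal margin are allowed.

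### 5.3 Nonquadratic smooth parts

Let $\ell$ be strongly convex, with an $L_\ell$-Lipschitz gradient and a locally Lipschitz Hessian, and let $g$ be polyhedral. An example is the logistic Lasso with a ridge term.

For $\gamma=1/L_\ell$, the mapping $T_\gamma$ is a contraction, so $F:=I-T_\gamma$ is Lipschitz and strongly monotone. The proximal mapping is piecewise affine, and a Taylor expansion of $\nabla\ell$ gives (2.2) with $\alpha=1$. Theorem 4.7 therefore applies for every $p\in(0,1/2)$, without any evaluation of $\nabla^2\ell$.

## 6 Conclusion

Under a directional expansion of positive order, random shifts make second-order information reusable at a kink. BFGS updates and lazy Hessian averaging then converge Q-superlinearly at tilt-stable minimizers with probability one. Broyden updates have an explicit global rate for strongly monotone equations.

The results concern the shifted methods, and nothing is claimed for the unmodified BFGS iteration. Choosing $p$ requires a positive lower bound on $\alpha$. Gradients that are only semismooth or semismooth\*, with no order, are not covered. We have not optimized the constants in Theorem 4.7 or tested the methods numerically.

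## A Appendix: Proof of Lemma 4.2

Write $\mathbb E_j$ for conditional expectation given $c_0,\dots,c_j$. Then $A_j=\mathbb E_jH$. Martingale convergence and orthogonality of increments give

$$A_j\to H\ \text{ almost surely},\qquad\sum_j\mathbb E\|A_{j+1}-A_j\|_{\rm F}^2\le nL^2.$$

Also, (2.5) gives $\beta_j^2\le\mathbb E_\zeta\|\nabla G(c_j+\sigma_j\zeta)-A_j\|_{\rm F}^2\le nL^2$.

Put $v:=c_{j+1}-c_j$ and $v':=c_\infty-c_{j+1}$. These are independent centered Gaussian vectors with covariances $\frac34\sigma_j^2I$ and $\frac14\sigma_j^2I$. We have

$$R_j(v+v')=R_{j+1}(v')+(A_{j+1}-A_j)v'+P(v),\qquad P(v):=b_{j+1}-b_j-A_jv.$$

Condition on $c_0,\dots,c_{j+1}$. By (2.4), $R_{j+1}(v')$ is orthogonal in $L^2$ to all affine functions of $v'$. The second term has mean zero and the third is constant. The three terms are therefore orthogonal.

Now condition only on $c_0,\dots,c_j$. As a function of $v$, the mapping $P$ has mean zero and Jacobian $A_{j+1}-A_j$. By (2.5),

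$$\mathbb E_j\|P(v)\|^2\le\tfrac34\sigma_j^2\,\mathbb E_j\|A_{j+1}-A_j\|_{\rm F}^2.$$

Adding the three second moments and dividing by $\sigma_j^2$ gives

$$\beta_j^2\le\tfrac14\,\mathbb E_j\beta_{j+1}^2+\mathbb E_j\|A_{j+1}-A_j\|_{\rm F}^2.$$

Thus $\Sigma_J:=\sum_{j\le J}\mathbb E\beta_j^2$ satisfies $\Sigma_J\le\frac14\Sigma_{J+1}+nL^2$. Since $\Sigma_{J+1}\le\Sigma_J+nL^2$, these sums are bounded. Letting $J\to\infty$ gives $\Sigma_\infty\le\frac43nL^2$, which proves (i).

For (ii), the density of $N(h,\chi^2\sigma_j^2I)$ with respect to $N(0,\sigma_j^2I)$ at a point $v$ is

$$\chi^{-n}\exp\Big(\frac{\|v\|^2}{2\sigma_j^2}-\frac{\|v-h\|^2}{2\chi^2\sigma_j^2}\Big)\le\Big(1+\frac1n\Big)^{n/2}\exp\Big(\frac{\|h\|^2}{2(1-\chi^2)\sigma_j^2}\Big)\le e^{(1+a^2)/2}.$$

The first inequality follows by maximizing over $v$, and the second uses $1-\chi^2=1/(n+1)$. Integrating $\|R_j\|^2$ proves (ii). ∎
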